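# A CASCADE SUPPORT VECTOR METHOD WHOSE PASS BOUND DOES NOT DEPEND ON THE NUMBER OF SUPPORT VECTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A randomized Cascade is described for training a soft-margin support vector machine with bias. The $n$ examples are dealt afresh to $m$ subproblems in every pass, and an example that proves to be a support vector is dealt to more subproblems afterwards. All subproblems are solved exactly. If the examples have $d$ integer features of absolute value at most $M$, the binary version reaches the exact optimum in an expected $O(d\log m\log(nM))$ passes. This bound does not depend on the penalty $C$, the margin or the number of support vectors. For arbitrary data and kernel matrix $K$, relative error $\varepsilon$ is reached in an expected number of passes governed by $\log\det(I+CK/\varepsilon)$. This is polylogarithmic for a fixed radial basis kernel on a bounded domain of fixed dimension. A first-layer subproblem in pass $t$ has expected size at most $n/m+ts$, where $s$ bounds the number of examples that a subproblem outputs.

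## RELATED DISCLOSURES

This paper builds on H. P. Graf, E. Cosatto, L. Bottou and V. N. Vapnik, "Parallel support vector method and apparatus", US Patent 8,135,652, called the patent below. See also their paper with I. Durdanovic, "Parallel support vector machines: the Cascade SVM", NIPS 2004.

## FIELD

The subject is the convergence of parallel training methods for support vector machines (SVMs).

## BACKGROUND

A Cascade trains SVMs on subsets of a training set $\Omega$ and passes their support vectors from layer to layer. The patent defines it as a sequence of families of subsets with two properties. First, some set of each layer contains the support vectors of the best set of the preceding layer. Second, there are infinitely many layers in which every set contains those vectors and the sets cover $\Omega$. Such a layer begins a *pass*. Theorem 3 of the patent asserts convergence in finite time. Its proof counts subsets, and so gives only an exponential bound. Finite convergence is also the guarantee in Y. Lu, V. Roychowdhury and L. Vandenberghe, "Distributed parallel support vector machines in strongly connected networks", IEEE Trans. Neural Networks 19, 2008.

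The closest quantitative results descend from K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small", J. ACM 42, 1995. Clarkson solves random subproblems and increases the weights of violated constraints. J. Balcázar, Y. Dai and O. Watanabe applied this to SVMs in "A random sampling technique for training support vector machines", ALT 2001. Distributed and streaming versions are due to S. Assadi, N. Karpov and Q. Zhang, PODS 2019; K. Hinnenthal, C. Scheideler and M. Struijs, DISC 2019; and N. E. Çekirge, W. Gay and D. P. Woodruff, arXiv:2507.11484.

These round bounds are proportional to the number of examples needed to determine the optimum. For separable data with $d$ features, that number is at most $d+1$. For a soft margin it includes every example that violates the margin, and it can be arbitrarily large even in the plane. For matchings, S. Assadi, SOSA 2024, avoids the analogous dependence at the price of a factor $1/\varepsilon$.

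Other methods exchange numerical vectors instead of examples. Their dimension-free bounds are polynomial in $1/\varepsilon$. See C. Ma et al., "Adding vs. averaging in distributed primal-dual optimization", ICML 2015. For the hard margin, see Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, arXiv:2105.01778, and I. Karmarkar, L. O'Carroll and A. Sidford, arXiv:2601.02347. Cutting-plane methods, such as that of P. Vaidya, Math. Programming 73, 1996, use little memory and about $d\log(1/\varepsilon)$ passes. The usual rounding to an exact solution makes this quadratic in $d$ and dependent on the encoding of $C$.

This leaves the question whether a Cascade of small subproblems can be guaranteed to finish in few passes when there are many support vectors.

## SUMMARY

We answer the question for one particular Cascade, the *replicating Cascade*. It has $m=q^h$ first-layer subproblems. Let $s^*$ be the least number of support vectors of an optimal solution. Clarkson's argument gives an expected $O(hs^*)$ passes. Theorem 3 replaces $s^*$ by:

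- $O(d\log(nM))$, for the exact optimum with $d$ integer features bounded by $M$;
- $\log\det(I+CK/\varepsilon)$ plus logarithmic terms, for relative error $\varepsilon$ with any kernel.

For example, let $d$ be fixed, let $M$ be polynomial in $n$, and let $s^*$ and $m$ be about $\sqrt n$. With $q=2$, the earlier argument gives order $\sqrt n\log n$ passes. Theorem 3 gives $O(\log^2 n)$ passes, on sets of expected size $O(\sqrt n\log^2 n)$. Any Cascade that reaches the optimum must use a set of size at least $s^*$.

The size bound is uninformative when a constant fraction of the examples are support vectors. Theorem 4 therefore treats Cascades that reshuffle without replicating. These also converge linearly in finite dimension, with a constant exponential in $d$. We bound passes and set sizes, not the time spent inside the solver, and we do not claim matching lower bounds on passes.

## DETAILED DESCRIPTION

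**The optimization problem.** Let $\Omega=\{1,\dots,n\}$, with labels $y_i=\pm1$, both of which occur. Write the positive semidefinite kernel matrix as $K_{ij}=\langle\phi_i,\phi_j\rangle$, let $R^2=\max_iK_{ii}$, and fix $0<C<\infty$. For $S\subset\Omega$,

$$W(S)=\max\Big\{\sum_{i\in S}\alpha_i-\frac12\Big\|\sum_{i\in S}\alpha_iy_i\phi_i\Big\|^2:\ 0\le\alpha_i\le C,\ \sum_{i\in S}\alpha_iy_i=0\Big\}.$$

The *residual* of example $i$ at $\theta=(w,b)$ is $r_i(\theta)=1-y_i(\langle w,\phi_i\rangle+b)$. By SVM duality,

$$W(S)=\min_\theta P_S(\theta),\qquad P_S(\theta)=\tfrac12\|w\|^2+C\sum_{i\in S}\max\{0,r_i(\theta)\}.$$

Given any optimal $\alpha$, the minimizers of $P_S$ are exactly the pairs with $w=\sum\alpha_iy_i\phi_i$ and

$$\alpha_i<C\Rightarrow r_i(\theta)\le0,\qquad \alpha_i>0\Rightarrow r_i(\theta)\ge0\qquad(i\in S).\tag{1}$$

In particular,

$$\|w\|^2\le2W(S),\qquad \sum\alpha_i=W(S)+\tfrac12\|w\|^2\le2W(S).\tag{2}$$

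**The bias.** The optimal $b$ need not be unique (C. Burges and D. Crisp, "Uniqueness of the SVM solution", NIPS 1999). Because of this, no convergence bound can hold for all Cascades.

Take the points $\pm1,\pm2$ on the line, labelled by their signs, with the linear kernel and $C=1/20$. The sets $\{-1,1,2\}$ and $\{-2,-1,1\}$ both have support vectors $\{-1,1\}$ and value $2C-2C^2=0.095$. Repeating this two-set family forever satisfies the patent's definition, yet $W(\Omega)\ge4C-18C^2=0.155$. The two sets satisfy (1) with different biases, a case that the patent's Theorem 2 overlooks.

We therefore let each optimization output at most one extra example. For every $S$ containing both labels, fix an optimal $\alpha(S)$. Since $W(S)>0$, its support vectors include both labels. Let $\theta(S)$ be the minimizer of $P_S$ with the largest bias $b(S)$. Each condition in (1) is a one-sided bound on $b$, so one of them reads $b\le b(S)$. Call the example to which it belongs the *witness*. The *output* $Z(S)$ consists of the support vectors and one fixed witness. Put $s=\max_S|Z(S)|$.

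If the features have dimension $d$, some optimal $\alpha$ has at most $d+1$ *free* coefficients, meaning coefficients in $(0,C)$. Indeed, if there are more, their vectors $y_i(\phi_i,1)$ are linearly dependent. Along this dependence the objective is affine, hence constant by optimality, and we may move until a coefficient reaches a bound. If the solver returns such solutions, then (2) and $W(\Omega)\le Cs^*$ give

$$s\le 2W(\Omega)/C+d+2\le2s^*+d+2.$$

**An intuitive picture.** Suppose that every example with positive residual were added at once and kept, and that all optimal coefficients were $0$ or $C$. Until the optimum is reached, the residuals of the missing support vectors have a positive sum. Clarkson's argument concludes that at least one of these vectors is added.

More is true: the residuals of the added vectors outweigh those of all the remaining ones together. So the subset sums of the remaining vectors $(-y_i\phi_i,-y_i,1)$ are disjoint from their translates by the sum of the added ones. The number of distinct subset sums is thus halved in each step, and for integer features it starts at no more than $(nM+1)^{d+2}$.

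The proof replaces this count by an integral, which accommodates random additions and kernels. The idea is related to volume arguments for cutting planes and to T. Radzik's analysis of the discrete Newton method, FOCS 1992. The numbers $\sigma_i$ below play the role of the sensitivities of M. Langberg and L. Schulman, SODA 2010.

**The formal proof.** We begin with two auxiliary results. Throughout, $\alpha^*$ is an optimal solution for $\Omega$, $\theta(\Omega)=(w^*,b^*)$, and $W^*=W(\Omega)$.

**Theorem 1:** Let $S$ contain both labels, and let $\theta=\theta(S)=(w,b)$.

i) If $r_i(\theta)>0$, then $i\in Z(S\cup\{i\})$.

ii) If $\Omega\setminus S\subset U\subset\Omega$, then

$$\sum_{i\in U}\alpha_i^*r_i(\theta)\ge W^*-W(S)+\tfrac12\|w-w^*\|^2.$$

*Proof:* i) Put $S'=S\cup\{i\}$ and suppose $i\notin Z(S')$. Then $\alpha_i(S')=0$, so $r_i(\theta(S'))\le0$ by (1). Moreover, $\alpha(S')$ is optimal for $S$, so the two sets have the same $w$. Apply (1) to $S$ with these coefficients. The bias $b(S')$ satisfies it, and no larger bias does, because the witness of $S'$ lies in $S$. Hence $\theta(S)=\theta(S')$ and $r_i(\theta)\le0$.

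ii) Since $\sum\alpha_i^*y_i=0$,

$$\tfrac12\|w\|^2+\sum_{i\in\Omega}\alpha_i^*r_i(\theta)=\tfrac12\|w\|^2+\sum_i\alpha_i^*-\langle w,w^*\rangle=W^*+\tfrac12\|w-w^*\|^2.$$

Since $\Omega\setminus U\subset S$ and $0\le\alpha_i^*\le C$,

$$\tfrac12\|w\|^2+\sum_{i\notin U}\alpha_i^*r_i(\theta)\le P_S(\theta)=W(S).$$

Subtracting gives the claim. $\square$

Next let $G$ be a Euclidean space or a torus $(\mathbb R/\mathbb Z)^k$, and let $\rho$ be a probability density on $G$. Let $\psi_1,\dots,\psi_n:G\to[0,\infty)$ be even, subadditive and integrable against $\rho$. For $\lambda\in[0,1]^n$ define

$$\Psi(\lambda)=-\ln\int\rho\,e^{-\sum_j\lambda_j\psi_j},\qquad \rho_\lambda=\rho\,e^{\Psi(\lambda)-\sum_j\lambda_j\psi_j},\qquad \sigma_i(\lambda)=\int\psi_i\rho_\lambda .$$

Then $\Psi\ge0$, and $\rho_\lambda$ is a probability density.

**Theorem 2:**

i) For all $\lambda,\lambda'\in[0,1]^n$, we have $\Psi(\lambda)-\Psi(\lambda')\ge\sum_i(\lambda_i-\lambda_i')\sigma_i(\lambda)$.

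ii) Suppose that $u\in G$ satisfies $\sum_j\lambda_j\psi_j(u)\le\frac12$, and that $\rho(\xi+u)+\rho(\xi-u)\ge2e^{-\kappa}\rho(\xi)$ for all $\xi$. Then for every $i$,

$$\sigma_i(\lambda)\ge\frac{\psi_i(u)}{1+e^{\kappa+1/2}}.$$

*Proof:* Part i) is Jensen's inequality applied to

$$e^{\Psi(\lambda)-\Psi(\lambda')}=\int\rho_\lambda\,e^{\sum_j(\lambda_j-\lambda_j')\psi_j}.$$

For ii), put $\gamma=e^{-\kappa-1/2}$. From $\psi_j(\xi\pm u)\le\psi_j(\xi)+\psi_j(u)$ and the two hypotheses,

$$\rho_\lambda(\xi+u)+\rho_\lambda(\xi-u)\ge2\gamma\rho_\lambda(\xi).$$

Also $\psi_i(\xi\pm u)\ge\max\{0,\psi_i(u)-\psi_i(\xi)\}$. By translation invariance of the integral,

$$2\sigma_i=\int\big[\psi_i(\xi+u)\rho_\lambda(\xi+u)+\psi_i(\xi-u)\rho_\lambda(\xi-u)\big]\,d\xi\ \ge\ 2\gamma\big(\psi_i(u)-\sigma_i\big).$$

Solving for $\sigma_i$ gives the claim. $\square$

**Definition 1.** Let $m=q^h$ with integers $q\ge2$ and $h\ge1$. The *replicating Cascade* maintains a feedback set $B$ and a level $\ell_i\in\{0,\dots,h\}$ for each example. Initially $B$ is a pair with opposite labels, and all levels are $0$. A pass has four steps.

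i) Independently, each example $i$ draws a uniformly random ordered list of $q^{\ell_i}$ distinct indices from $\{1,\dots,m\}$. The first index is its *home*.

ii) The set $S_j$ consists of $B$ and the examples whose list contains $j$. The $m$ sets are optimized in parallel.

iii) An example $i$ with home $j$ is *promoted* by one level if $\ell_i<h$ and $i\in Z(S_j)$.

iv) The outputs are united two at a time and optimized again, layer by layer, until one set remains. Its output is the new $B$.

This is a Cascade in the patent's sense. Every set in it contains both labels, and its best value never decreases. The sets of step iv) have at most $2s$ elements. The *binary version* is $q=2$.

Let $T(\varepsilon)$ be the number of passes that end with value less than $(1-\varepsilon)W^*$. The exact optimum is thus held from pass $T(0)+1$ on.

**Theorem 3:** In pass $t$ of the replicating Cascade, $\mathbb E|S_j|\le n/m+t(q-1)s$ for every $j$. Furthermore:

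a) Suppose $K=XAX^{\mathsf T}$, where $A$ is positive semidefinite and $X$ is an $n\times d$ integer matrix with entries of absolute value at most $M$, with $M\ge1$. Then

$$\mathbb E\,T(0)\le h(d+2)\big(11\ln(nM)+7\big).$$

b) For every kernel and $0<\varepsilon<1$,

$$\mathbb E\,T(\varepsilon)\le7h\Big(\ln\det\big(I+\tfrac C\varepsilon K\big)+\ln(1+nCR^2)+4\ln\tfrac1\varepsilon+9\Big).$$

c) For every kernel, $\mathbb E\,T(0)\le hs^*$.

Part a) covers the linear kernel on a grid of any mesh. It also covers polynomial kernels on integer data, with the monomials as columns of $X$. Part c) is Clarkson's argument, included to show that finite convergence holds without any assumption.

*Proof:*

*Promotions.* Condition on the history before a pass, and put $\pi_i=\Pr[i\in Z(S_1\cup\{i\})]$. The sets $S_j\cup\{i\}$ are independent of the list of $i$, and they all have the same distribution. Therefore an example with $\ell_i<h$ is promoted with probability $\pi_i$, and

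$$\Pr[i\in Z(S_1)]\ge\frac{q^{\ell_i}}m\,\pi_i.\tag{3}$$

This symmetry is the one behind B. Gärtner and E. Welzl, "A simple sampling lemma", Discrete Comput. Geom. 25, 2001.

Write $\theta(S_1)=(w,b)$ and $r_i=r_i(w,b)$, and define

$$U=\{i:\ell_i<h\},\qquad V=\{i\in U:r_i>0\}.$$

Examples of level $h$ belong to every $S_j$, so Theorem 1 ii) applies to $S_1$ and $U$. By Theorem 1 i),

$$\Pr[i\text{ is promoted}]\ge\Pr[i\in V].\tag{4}$$

Let $V_t$ be the set $V$ of pass $t$. No example is promoted more than $h$ times, so

$$\sum_t\Pr[i\in V_t]\le h.\tag{5}$$

Now fix any $\rho$ and $\psi_i$ as in Theorem 2, and let $\lambda^t_i=1-\ell_i/h$ at the start of pass $t$. This vector is determined by the history and vanishes outside $U$. A promotion lowers one coordinate by $1/h$. Theorem 2 i) and (4) give

$$\mathbb E\big[\Psi(\lambda^t)-\Psi(\lambda^{t+1})\big]\ge\frac1h\,\mathbb E\sum_{i\in V_t}\sigma_i(\lambda^t).$$

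Since $\Psi\ge0$ and $\lambda^1=\mathbf 1$,

$$\sum_t\mathbb E\sum_{i\in V_t}\sigma_i(\lambda^t)\le h\,\Psi(\mathbf 1).\tag{6}$$

*Set sizes.* The quantity $L=\sum_iq^{\ell_i}/m$ starts at $n/m$. By (3), its expected increase in one pass is at most

$$(q-1)\sum_i\frac{q^{\ell_i}}m\pi_i\le(q-1)\,\mathbb E|Z(S_1)|\le(q-1)s.$$

Since $|B|\le s$, in pass $t$ we have $\mathbb E|S_j|\le s+n/m+(t-1)(q-1)s$. This gives the size bound.

Call a pass *bad* if $W(S_1)<(1-\varepsilon)W^*$, where $\varepsilon=0$ in a) and c). Every pass counted by $T(\varepsilon)$ is bad, so it suffices to count bad passes.

*Part c).* Choose $\alpha^*$ with $s^*$ support vectors. In a bad pass, Theorem 1 ii) shows that $V$ contains one of them. Now sum (5) over these examples.

*Part a).* Let $x_i\in\mathbb Z^d$ be the rows of $X$, and take $\phi_i=A^{1/2}x_i$. Choose $\alpha^*$ whose set $J$ of free indices has at most $d+1$ elements, and let $Q=\{i:\alpha_i^*=C\}$. Put

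$$a_i=(-y_ix_i,-y_i,1)\in\mathbb Z^{d+2},\qquad\text{so that}\qquad r_i=\langle a_i,(A^{1/2}w,b,1)\rangle.$$

Take $G=(\mathbb R/\mathbb Z)^{d+2}$ and $\rho=1$. For $i\in Q$, let $\psi_i(\xi)$ be the distance from $\langle a_i,\xi\rangle$ to the nearest integer. This is well defined on $G$, even and subadditive. For $i\notin Q$, let $\psi_i=0$.

The cube $\|\xi\|_\infty\le1/(2nM)$ has measure $(nM)^{-(d+2)}$, and $\sum_i\psi_i\le(d+2)/2$ on it. Hence

$$\Psi(\mathbf 1)\le(d+2)\big(\ln(nM)+\tfrac12\big).\tag{7}$$

By (5), the expected number of passes in which $V$ meets $J$ is at most $h(d+1)$. Consider a bad pass in which it does not. Then $r_i\le0$ on $U\cap J$, and Theorem 1 ii) gives $\sum_{i\in U\cap Q}r_i>0$. Put

$$N=\sum_{i\in U\cap Q}|r_i|>0,\qquad u=\frac{(A^{1/2}w,b,1)}{2N}\pmod{\mathbb Z^{d+2}}.$$

For $i\in U\cap Q$ we have $|r_i|/(2N)\le\frac12$, so $\psi_i(u)=|r_i|/(2N)$. Thus $\sum_i\lambda^t_i\psi_i(u)\le\frac12$. The positive residuals make up more than half of $N$, so $\sum_{i\in V}\psi_i(u)\ge\frac14$. Theorem 2 ii) with $\kappa=0$ yields

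$$\sum_{i\in V}\sigma_i(\lambda^t)\ge\frac1{4(1+e^{1/2})}>\frac1{11}.$$

By (6), the expected number of such passes is at most $11h\Psi(\mathbf 1)$. Adding $h(d+1)$ and using (7) proves a).

*Part b).* Take $\phi_i\in\mathbb R^n$, and put

$$\Gamma=\varepsilon W^*,\qquad b_0=1+R\sqrt{2nC},\qquad r_i^*=r_i(w^*,b^*).$$

A witness has residual zero. With (2) and $W^*\le nC$, this shows that $|b(S)|\le b_0$ for every $S$ with both labels.

Take $G=\mathbb R^n\times\mathbb R\times\mathbb R$, with points $\xi=(v,\beta,\tau)$. Let $\rho$ be the centred Gaussian density with independent coordinates, whose standard deviation is $(2\Gamma)^{-1/2}$ for each coordinate of $v$, $2b_0/\Gamma$ for $\beta$, and $1/\Gamma$ for $\tau$. Let

$$\psi_i(\xi)=\alpha_i^*\,\big|\tau r_i^*-y_i(\langle v,\phi_i\rangle+\beta)\big|.$$

Consider a bad pass, and put $N=\sum_{i\in U}\alpha_i^*|r_i|$. By Theorem 1 ii),

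$$N\ge\sum_{i\in U}\alpha_i^*r_i\ge\Gamma+\tfrac12\|w-w^*\|^2\ge\max\big\{\Gamma,\ \sqrt{2\Gamma}\,\|w-w^*\|\big\}.\tag{8}$$

Let $u=(w-w^*,b-b^*,1)/(2N)$. Then $\psi_i(u)=\alpha_i^*|r_i|/(2N)$. As in a), $\sum_i\lambda_i^t\psi_i(u)\le\frac12$ and $\sum_{i\in V}\psi_i(u)\ge\frac14$.

Let a hat denote division of each coordinate by its standard deviation. By (8), each of the three components of $\hat u$ has norm at most $\frac12$. Therefore

$$\rho(\xi+u)+\rho(\xi-u)=2\rho(\xi)\,e^{-\|\hat u\|^2/2}\cosh\langle\hat\xi,\hat u\rangle\ge2e^{-3/8}\rho(\xi).$$

Theorem 2 ii) gives

$$\sum_{i\in V}\sigma_i(\lambda^t)\ge\frac1{4(1+e^{7/8})}>\frac1{14},$$

and (6) gives $\mathbb E\,T(\varepsilon)\le14h\Psi(\mathbf 1)$.

It remains to bound $\Psi(\mathbf 1)$. By (1) and (2),

$$\sum\alpha_i^*\le2W^*,\qquad\sum(\alpha_i^*)^2\le2CW^*,\qquad\sum\alpha_i^*|r_i^*|=C\sum\max\{0,r_i^*\}\le W^*.$$

The Cauchy–Schwarz inequality and $x\le(1+x^2)/2$ now give

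$$\begin{aligned}\sum_i\psi_i(\xi)&\le\Big(2CW^*\sum_i\langle v,\phi_i\rangle^2\Big)^{1/2}+2W^*|\beta|+W^*|\tau|\\&\le\frac32+CW^*\sum_i\langle v,\phi_i\rangle^2+\frac{(2W^*\beta)^2}2+\frac{(W^*\tau)^2}2.\end{aligned}$$

Evaluating the three independent Gaussian integrals, we obtain

$$2\Psi(\mathbf 1)\le3+\ln\det\big(I+\tfrac C\varepsilon K\big)+\ln\Big(1+\frac{16b_0^2}{\varepsilon^2}\Big)+\ln\Big(1+\frac1{\varepsilon^2}\Big).$$

Since $1\le b_0^2\le3(1+nCR^2)$, the last two terms sum to at most $\ln102+\ln(1+nCR^2)+4\ln(1/\varepsilon)$. As $3+\ln102<9$, part b) follows. $\square$

The determinant in b) is the information gain of N. Srinivas, A. Krause, S. Kakade and M. Seeger, "Gaussian process optimization in the bandit setting", ICML 2010. They bound it for the radial basis kernel, which is the kernel named in the patent. We include a direct estimate.

**Corollary:** Let $K_{ij}=\exp(-\|x_i-x_j\|^2/c)$, where $x_i\in\mathbb R^d$ and $\|x_i\|\le D$. Put

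$$\Lambda=\ln\frac{n(1+C)}\varepsilon,\qquad p=\big\lceil\max\{2e^2D^2/c,\ \Lambda\}\big\rceil.$$

Then $\mathbb E\,T(\varepsilon)=O(hp^d\Lambda)$. For fixed $d$ and $D^2/c$ this is $O(h\Lambda^{d+1})$, whatever the points and labels.

*Proof:* Write $K_{ij}=e^{-(\|x_i\|^2+\|x_j\|^2)/c}\,e^{2\langle x_i,x_j\rangle/c}$ and expand the last factor. The terms of degree less than $p$ form a positive semidefinite matrix $K'$ of rank at most $p^d$ and trace at most $n$. The remainder $K''$ is positive semidefinite. Its diagonal entries are Poisson tail probabilities, and are at most $(2D^2/c)^p/p!\le e^{-p}$. Hence

$$\ln\det\big(I+\tfrac C\varepsilon K\big)\le\ln\det\big(I+\tfrac C\varepsilon K'\big)+\tfrac C\varepsilon\operatorname{tr}K''\le p^d\Lambda+1.$$

Now apply Theorem 3 b) with $R=1$. $\square$

The last result uses neither levels nor witnesses.

**Theorem 4:** Let the features have dimension $d$, and put $k=d+2$. Consider any Cascade whose passes begin with sets $B\cup D_1,\dots,B\cup D_m$. Here $B$ is the support vector set of the preceding best set (initially empty), and each example is assigned afresh, independently and uniformly, to one block $D_j$. Then the value $W_t$ after $t$ passes satisfies

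$$\mathbb E[W^*-W_t]\le W^*\exp\Big(-\frac t{k(em)^k}\Big).$$

*Proof:* Fix $B$, and put $g=W^*-W(B)$. Generate the blocks by assigning the examples independently and uniformly to $mk$ cells $E_j$, and then grouping the cells at random into $m$ blocks of $k$ cells. For every $\theta$,

$$\frac1{mk}\sum_jP_{B\cup E_j}(\theta)=\Big(1-\frac1{mk}\Big)P_B(\theta)+\frac1{mk}P_\Omega(\theta)\ge W(B)+\frac g{mk}.$$

So the convex sets $\{\theta\in\mathbb R^{d+1}:P_{B\cup E_j}(\theta)<W(B)+g/(mk)\}$ have no common point.

Helly's theorem says that a finite family of at least $d+2$ convex sets in $\mathbb R^{d+1}$ with no common point has $d+2$ members with no common point. Since $P_S$ increases with $S$, the union of $B$ and the corresponding $k$ cells has value at least $W(B)+g/(mk)$. These cells form a block with probability $m/\binom{mk}k\ge m(em)^{-k}$. The expected gain of the pass is therefore at least $g/(k(em)^k)$, and the claim follows by induction. $\square$

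## CLAIMS

For the soft-margin SVM with bias, with all subproblems solved exactly, the following has been proved.

1. With $d$ integer features bounded by $M$, the replicating Cascade with $m=q^h$ first-layer sets reaches the exact optimum in an expected $O(hd\log(nM))$ passes, for every $C$ and any number of support vectors.

2. With any kernel, it reaches relative error $\varepsilon$ within the log-determinant bound of Theorem 3 b).

3. In both cases, its first-layer sets in pass $t$ have expected size at most $n/m+t(q-1)s$, and its other sets have size at most $2s$.

4. With $d$-dimensional features, fresh random splits alone give linear convergence in expectation, at a rate depending only on $m$ and $d$.
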